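\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\eps}{\varepsilon}

\title{A Short Route to the Best of Both Distortion Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider voting rules that receive the full rankings of $n$ agents over $m$
alternatives and select one alternative. The distortion of such a rule measures
what it loses by not seeing the numbers behind the rankings, which are usually
modeled as metric costs or as unit-sum utilities. Gkatzelis, Latifian, and Shah
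showed that a single rule can be nearly optimal in both models.

We give a short, self-contained proof of their theorem. For $0<\eps\le 6$, their
randomized Truncated Harmonic rule has metric distortion at most $3+\eps$ and
utilitarian distortion at most $8\sqrt m H_m/\eps$, where $H_m$ is the $m$th
harmonic number. Once the rule is viewed as letting a random agent choose between
two alternatives, each guarantee takes a few lines. We also strengthen their
results in two ways. Their deterministic Pruned Plurality Veto rule has metric
distortion at most $3+\eps/3$, improving their bound of $9+\eps$, and a variant
of the randomized rule achieves the guarantees above without the factor $H_m$, up
to a constant.
\end{abstract}

\section{Introduction}

A ranked ballot tells us which of two alternatives an agent prefers, but not by
how much. A voting rule that reads only such ballots will therefore sometimes
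miss the alternative that is best for the group. Its \emph{distortion}~\cite{PR06}
is the largest factor by which it can fall short. Two models of the hidden
preferences dominate the literature.

\begin{itemize}
\item In the \emph{utilitarian} world, each agent spreads one unit of utility
over the alternatives, and the rule should make the total utility large.
\item In the \emph{metric} world, agents and alternatives are points of a metric
space, and the rule should make the total distance to the agents small.
\end{itemize}

A rule designed for one world may fail badly in the other, and a designer may not
know which world she is in. Gkatzelis, Latifian, and Shah~\cite{GLS23} showed that
she need not choose: they gave a deterministic rule and a randomized rule that are
each nearly optimal in both. Our aim is to explain this with as little machinery
as possible.

\begin{table}[ht]
\centering\small
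\begin{tabular}{llcc}
\toprule
Rule & Analysis & Metric distortion & Utilitarian distortion\\
\midrule
Pruned Plurality Veto & \cite{GLS23} & $9+\eps$ & $(1+6/\eps)m^2$\\
 & Theorem~\ref{thm:det} & $3+\eps/3$ & $(1+6/\eps)m^2$\\
\midrule
Truncated Harmonic & \cite{GLS23} & $3+\eps$ & $O(\sqrt m H_m/\eps)$\\
 & Theorem~\ref{thm:main} & $3+\eps$ & $8\sqrt m H_m/\eps$\\
\midrule
Minimax variant & Theorem~\ref{thm:nolog} & $3+\eps$ & $36\sqrt m/\eps$\\
\bottomrule
\end{tabular}
\caption{Upper bounds given full rankings. The first rule is deterministic and
allows any $\eps>0$. The other two are randomized and take $0<\eps\le6$.}
\end{table}

\subsection{Our Results}

\paragraph{A short proof.}
Our main contribution is a new proof of the guarantees of Truncated
Harmonic~\cite[Theorem~3]{GLS23}, for the same rule. The original proof is the
only earlier one that we know. On the metric side, it introduces truncated weight
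functions, proves two lemmas about them, and evaluates a ratio of weighted sums of
distances. On the utilitarian side, it proves one distortion bound by optimizing
over the utility that lies above the truncation point, proves another by
partitioning the agents according to the optimal alternative, and combines the two.

We instead read the rule as an occasional \emph{challenge} to the Plurality Veto
winner: a random agent draws a second alternative and keeps the better of the two.
By the triangle inequality, a challenge at most triples the expected cost. Its
expected welfare is at least $\frac{3}{4nH_m}$ times the squared Euclidean norm of
the vector of social welfares, and that norm controls the optimum directly. We
also include the analysis of Plurality Veto, so the proof uses no outside result
beyond the Cauchy--Schwarz inequality.

\paragraph{Sharper guarantees.}
One lemma covers Plurality Veto both with and without pruning. It reproves the
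deterministic theorem of~\cite{GLS23} and lowers its metric bound from $9+\eps$ to
$3+\eps/3$, answering a question raised there. Finally, drawing the challenger from
a different distribution removes the factor $H_m$, which gives asymptotically
optimal distortion in both worlds at once. This extension uses the minimax theorem,
and the short proof does not depend on it. We do not revisit the lower bounds
of~\cite{GLS23} or its results on top-$t$ ballots.

\subsection{Related Work}

Procaccia and Rosenschein~\cite{PR06} introduced utilitarian distortion. Its
optimal value for deterministic rules is $\Theta(m^2)$~\cite{CP11,CNPS17}. For
randomized rules, Boutilier et al.~\cite{BCHLPS15} proved a lower bound of
$\Omega(\sqrt m)$ and proposed the Harmonic Rule. Ebadian et al.~\cite{EKPS22}
matched the lower bound using the stable lotteries of Cheng et al.~\cite{CJMW20}.

In the metric world, Anshelevich et al.~\cite{ABEPS18} showed that deterministic
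rules cannot beat $3$. Gkatzelis et al.~\cite{GHS20} attained this bound, and
Kizilkaya and Kempe~\cite{KK22} did so with the much simpler Plurality Veto.
Among randomized rules, Random Dictatorship has distortion at most
$3$~\cite{AP17}. Charikar et al.~\cite{CRWW24} obtained a constant below $3$,
Frank~\cite{Fra26} and Ye~\cite{Ye26} reached $5/2$, and bounds below $2.14$ are
now known~\cite{Sha26,CFHRWY26}.

Several of our ingredients come from these works. Both named rules, and hence the
idea of truncating at a good alternative, are from~\cite{GLS23}.
Lemma~\ref{lem:veto} merges the argument of~\cite{KK22} with an averaging step used
in~\cite{ABEPS18,GLS23,Pet26}. Lemma~\ref{lem:cost} adapts the usual analysis of
Random Dictatorship~\cite{AP17}. Comparing utilities with reciprocal ranks is due
to~\cite{BCHLPS15}. Sums of squares and a geometric mean of two bounds already
appear in~\cite{GLS23}; we apply them to the full welfare vector, so that the
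truncation drops out after one step. In Section~\ref{sec:nolog}, answering an
adversary by imitating its distribution is an idea from stable
lotteries~\cite{CJMW20,EKPS22}.

\section{Preliminaries}

There is a set $\N$ of $n$ agents and a set $\A$ of $m$ alternatives. Agent $i$
reports a strict ranking $\succ_i$ of $\A$, in which $Y$ has position $r_i(Y)$,
with $1$ the best. We write $X\succeq_i Y$ if $X\succ_i Y$ or $X=Y$. A voting rule
maps each profile of rankings to an element of $\Delta(\A)$, the set of
distributions over $\A$. The plurality score of an alternative is the number of
agents who rank it first, and $H_m=\sum_{r=1}^m 1/r$.

\subsection{Metric Framework}

A pseudometric $d$ on $\N\cup\A$ is \emph{consistent} with the profile if
$X\succeq_i Y$ implies $d(i,X)\le d(i,Y)$. The social cost of $X$ is
$\SC(X)=\sum_i d(i,X)$. A rule has \emph{metric distortion} at most $\rho$ if, for
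every profile and every consistent $d$, its output $Z$ satisfies
$\E[\SC(Z)]\le\rho\min_X\SC(X)$.

\subsection{Utilitarian Framework}

A utility profile $\vec u$ gives each agent a function $u_i:\A\to\mathbb R_{\ge0}$
with $\sum_Y u_i(Y)=1$. It is \emph{consistent} if $X\succeq_i Y$ implies
$u_i(X)\ge u_i(Y)$. The social welfare of $X$ is
$\SW(X)=\SW(X,\vec u)=\sum_i u_i(X)$, so $\sum_X\SW(X)=n$. A rule has
\emph{utilitarian distortion} at most $\rho$ if, for every profile and every
consistent $\vec u$, its output $Z$ satisfies $\rho\,\E[\SW(Z)]\ge\max_X\SW(X)$.

\section{A Deterministic Voting Rule}

We begin with Plurality Veto~\cite{KK22}, on which both rules are built.

\begin{definition}[Plurality Veto on a nonempty set $\A'\subseteq\A$]
Each agent $i$ places a token on her favorite member $T_i$ of $\A'$. Then, in a
fixed order, each agent $i$ removes a token from the alternative $V_i$ that she
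likes least among those still holding one. The alternative $\hX$ that loses the
last token wins.
\end{definition}

\begin{lemma}\label{lem:veto}
If $k\ge1$ agents have their top choice in $\A'$, then
$\SC(\hX)\le(1+2n/k)\,\SC(X)$ for every $X\in\A$ and every consistent $d$. In
particular, Plurality Veto on $\A$ has metric distortion at most $3$.
\end{lemma}

\begin{proof}
The winner holds a token at every turn, so $\hX\succeq_i V_i$ for all $i$. Also,
the list $(V_i)_i$ is a rearrangement of $(T_i)_i$. Hence
\[
\SC(\hX)\le\sum_i d(i,V_i)\le\SC(X)+\sum_i d(X,V_i)=\SC(X)+\sum_i d(X,T_i).
\]
Let $D=\min_{Y\in\A'}d(X,Y)$. Each of the $k$ agents has $T_i\succeq_i X$, so
$D\le d(X,T_i)\le2d(i,X)$, and summing over them gives $kD\le2\SC(X)$. Any other
agent has $d(i,T_i)=\min_{Y\in\A'}d(i,Y)\le d(i,X)+D$, so $d(X,T_i)\le2d(i,X)+D$.
Therefore $\SC(\hX)\le3\SC(X)+(n-k)D\le(1+2n/k)\,\SC(X)$.
\end{proof}

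\subsection{Pruned Plurality Veto}

\begin{definition}[Pruned Plurality Veto~\cite{GLS23}]
Given $\eps>0$, run Plurality Veto on the set $\A'$ of alternatives whose plurality
score is at least $\frac{\eps n}{(6+\eps)m}$.
\end{definition}

\begin{theorem}\label{thm:det}
For every $\eps>0$, Pruned Plurality Veto has metric distortion at most $3+\eps/3$
and utilitarian distortion at most $(1+6/\eps)m^2$.
\end{theorem}

\begin{proof}
At most $\frac{\eps n}{6+\eps}$ agents have their top choice outside $\A'$, so
Lemma~\ref{lem:veto} applies with $k\ge\frac{6n}{6+\eps}$ and gives the metric
bound. The utilitarian bound follows as in~\cite{CP11,GLS23}. Every agent values
her top choice at $1/m$ or more, so the winner has welfare at least
$\frac{\eps n}{(6+\eps)m^2}$, while no alternative has welfare above $n$.
\end{proof}

The analysis in~\cite{GLS23} compares the winner with the best member of $\A'$, and
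then that member with the optimum. Comparing the winner with the optimum directly
saves a factor of $3$.

\section{A Randomized Voting Rule}

Write $Y\vee_i X$ for whichever of $Y$ and $X$ agent $i$ prefers, with
$X\vee_i X=X$.

\begin{definition}[Challenge]
Given distributions $p_1,\dots,p_n\in\Delta(\A)$, a \emph{challenge} to an
alternative $\hX$ picks an agent $i$ uniformly at random, draws $Y$ from $p_i$, and
returns $Y\vee_i\hX$. The challenge is \emph{harmonic} if
$p_i(Y)=\frac{1}{H_m r_i(Y)}$ for all $i$ and $Y$.
\end{definition}

\begin{definition}[Truncated Harmonic~\cite{GLS23}]
Given $0<\eps\le6$, let $\hX$ be the winner of Plurality Veto on $\A$. With
probability $\eps/6$, run the harmonic challenge to $\hX$. Otherwise return $\hX$.
\end{definition}

This is exactly the rule of~\cite{GLS23}: a uniformly random agent $i$ gives
probability $\frac{\eps}{6H_m r_i(Y)}$ to each $Y\succ_i\hX$, and the rest to $\hX$.
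The condition $\eps\le6$ is what keeps the total of these probabilities at most
one for every $m$.

\begin{theorem}\label{thm:main}
For every $0<\eps\le6$, Truncated Harmonic has metric distortion at most $3+\eps$
and utilitarian distortion at most $8\sqrt m H_m/\eps$.
\end{theorem}

We prove the two bounds in turn.

\subsection{Metric Distortion Guarantees}

\begin{lemma}\label{lem:cost}
For every consistent $d$, the outcome $Z$ of any challenge to any alternative $\hX$
satisfies $\E[\SC(Z)]\le3\,\SC(\hX)$.
\end{lemma}

\begin{proof}
If agent $i$ is picked, then $Z\succeq_i\hX$, so
$d(Z,\hX)\le d(i,Z)+d(i,\hX)\le2d(i,\hX)$. By the triangle inequality,
$\SC(Z)\le\SC(\hX)+2n\,d(i,\hX)$. Now average over $i$.
\end{proof}

The rule thus has expected cost at most
$(1-\frac\eps6+3\cdot\frac\eps6)\,\SC(\hX)=(1+\frac\eps3)\,\SC(\hX)$. By
Lemma~\ref{lem:veto}, this is at most $(3+\eps)\min_X\SC(X)$.

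\subsection{Utilitarian Distortion Guarantees}

\begin{lemma}\label{lem:welfare}
For every consistent $\vec u$, the outcome $Z$ of the harmonic challenge to any
alternative $\hX$ satisfies $\E[\SW(Z)]\ge\frac{3}{4\sqrt m H_m}\max_X\SW(X)$.
\end{lemma}

\begin{proof}
Fix $Y$ and write $\SW(Y)=a+b$, where $a$ is contributed by the agents with
$Y\succ_i\hX$ and $b$ by the others. The others value $\hX$ at least as much as $Y$,
so $\SW(\hX)\ge b$. Hence
\[
\sum_i u_i(Y)\,\SW(Y\vee_i\hX)=a\,\SW(Y)+b\,\SW(\hX)\ge a^2+ab+b^2\ge\tfrac34\,\SW(Y)^2 .
\]
Since utilities are unit-sum and consistent, $1/r_i(Y)\ge u_i(Y)$. Summing over $Y$
therefore gives
\[
\E[\SW(Z)]=\frac1{nH_m}\sum_Y\sum_i\frac{\SW(Y\vee_i\hX)}{r_i(Y)}
\ge\frac{3}{4nH_m}\,\|\SW\|_2^2 ,
\]
where $\|\SW\|_2^2=\sum_Y\SW(Y)^2$. Finally, $\|\SW\|_2\ge\max_X\SW(X)$, and
$\|\SW\|_2\ge n/\sqrt m$ by Cauchy--Schwarz. Multiplying these two bounds proves
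the lemma.
\end{proof}

The rule runs the challenge with probability $\eps/6$, and welfare is nonnegative.
Its utilitarian distortion is therefore at most
$\frac6\eps\cdot\frac43\sqrt m H_m=8\sqrt m H_m/\eps$. This completes the proof of
Theorem~\ref{thm:main}.

\section{Removing the Logarithmic Factor}\label{sec:nolog}

Lemma~\ref{lem:cost} holds for arbitrary $p_1,\dots,p_n$, so we may choose these
distributions with only welfare in mind. We may also start from any rule in place
of Plurality Veto.

\begin{theorem}\label{thm:nolog}
Suppose that some rule, possibly randomized, has metric distortion at most $\rho$,
and let $0<\delta\le1$. Then there is a randomized rule with metric distortion at
most $(1+2\delta)\rho$ and utilitarian distortion at most $6\sqrt m/\delta$.
\end{theorem}

Plurality Veto with $\delta=\eps/6$ gives the pair $(3+\eps,\,36\sqrt m/\eps)$.
The rule with metric distortion $5/2$ from~\cite{Fra26,Ye26}, with $\delta=1/20$,
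gives $(11/4,\,120\sqrt m)$.

Fix a profile and an alternative $\hX$, and denote the expected welfare of a
challenge by
\[
W(\vec p,\vec u)=\frac1n\sum_Y\sum_i p_i(Y)\,\SW(Y\vee_i\hX,\vec u).
\]
This is linear in each of $\vec p$ and $\vec u$. We first extend the computation in
Lemma~\ref{lem:welfare} to every $\vec p$.

\begin{lemma}\label{lem:norm}
For every $\vec p\in\Delta(\A)^n$ and every consistent $\vec u$, we have
$W(\vec p,\vec u)\ge\|t\|_2^2/(2n)$, where $t(Y)=\sum_i\sqrt{p_i(Y)u_i(Y)}$.
\end{lemma}

\begin{proof}
Fix $Y$ and split the agents into two groups according to whether $Y\succ_i\hX$.
The members of a group $G$ all choose the same alternative $Y\vee_i\hX$, whose
welfare is at least $\sum_{i\in G}u_i(Y)$. Applying Cauchy--Schwarz within each
group and then across the two groups,
\[
\sum_i p_i(Y)\,\SW(Y\vee_i\hX)
\ge\sum_G\Big(\sum_{i\in G}p_i(Y)\Big)\Big(\sum_{i\in G}u_i(Y)\Big)
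\ge\sum_G\Big(\sum_{i\in G}\sqrt{p_i(Y)u_i(Y)}\Big)^2\ge\frac{t(Y)^2}{2}.
\]
Sum over $Y$ and divide by $n$.
\end{proof}

\begin{lemma}\label{lem:minimax}
There is $\vec p\in\Delta(\A)^n$ such that
$6\sqrt m\,W(\vec p,\vec u)\ge\SW(X,\vec u)$ for every consistent $\vec u$ and every
$X\in\A$.
\end{lemma}

\begin{proof}
The consistent utility profiles form a polytope, and by linearity it is enough to
treat its finitely many vertices. By von Neumann's minimax theorem, it then suffices
to show the following: for every finitely supported distribution over pairs
$(\vec u,X)$ with $\vec u$ consistent, some $\vec p$ satisfies the inequality in
expectation.

Fix such a distribution. Let $\bar u=\E[\vec u]$, which is again a consistent utility
profile, and let $q(Y)=\Pr[X=Y]$. For each agent $i$, let $a_i=\E[u_i(X)]$ and choose
$\nu_i\in\Delta(\A)$ with
\[
a_i\,\nu_i(Y)=\E\big[u_i(X)\,\mathbf 1\{X=Y\}\big]\qquad\text{for all }Y.
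\]
Put $F_i(Y)=\sum_{Y':\,Y\succeq_i Y'}\nu_i(Y')$. Since $u_i\le1$ and $u_i$ is
consistent,
\begin{equation}\label{eq:two}
q(Y)\ge a_i\,\nu_i(Y)
\qquad\text{and}\qquad
\bar u_i(Y)\ge\E\big[u_i(X)\,\mathbf 1\{Y\succeq_i X\}\big]=a_i\,F_i(Y).
\end{equation}
Take $p_i=(\bar u_i+\nu_i)/2$ and $t(Y)=\sum_i\sqrt{p_i(Y)\bar u_i(Y)}$. As before,
we bound $\|t\|_2$ in two ways by Cauchy--Schwarz. First, $p_i\ge\bar u_i/2$ gives
\[
\|t\|_2\ge\frac1{\sqrt m}\sum_Y t(Y)\ge\frac{n}{\sqrt{2m}} .
\]
Second, $p_i\ge\nu_i/2$ and~\eqref{eq:two} give
\[
\|t\|_2\ge\sum_Y\sqrt{q(Y)}\,t(Y)
\ge\sum_i\frac{a_i}{\sqrt2}\sum_Y\nu_i(Y)\sqrt{F_i(Y)}
\ge\frac{\sqrt2}{3}\sum_i a_i .
\]
The last step holds because the inner sum, read from the bottom of $i$'s ranking to
the top, is an upper Riemann sum for $\int_0^1\sqrt x\,dx=2/3$. Multiplying the two
bounds and using Lemma~\ref{lem:norm},
\[
\E[W(\vec p,\vec u)]=W(\vec p,\bar u)\ge\frac{\|t\|_2^2}{2n}
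\ge\frac{\sum_i a_i}{6\sqrt m}=\frac{\E[\SW(X,\vec u)]}{6\sqrt m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nolog}]
Draw $\hX$ from the given rule. With probability $\delta$, challenge it using the
distributions from Lemma~\ref{lem:minimax}, which depend only on the rankings and
on $\hX$. Otherwise return $\hX$. Conditioned on $\hX$, the expected cost is at most
$(1+2\delta)\,\SC(\hX)$ by Lemma~\ref{lem:cost}, and the expected welfare is at least
$\frac{\delta}{6\sqrt m}\max_X\SW(X)$. Take expectations over $\hX$.
\end{proof}

\section{Discussion}

The two worlds are compatible because they constrain different parts of the rule.
The cost of a challenge is controlled by the alternative being challenged, however
the challenger is drawn. Its welfare is controlled by how the challenger is drawn,
whichever alternative is challenged.

Two questions seem natural. The distributions in Lemma~\ref{lem:minimax} come from
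an existence argument: can a formula as simple as the harmonic one replace them?
And can a rule with $O(\sqrt m)$ utilitarian distortion attain the optimal metric
distortion of randomized rules exactly? Theorem~\ref{thm:nolog} comes arbitrarily
close, but its utilitarian constant grows as the gap shrinks.

\end{document}
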